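# Welding Windows Trained on Separate Data: A Square-Root Law for Error Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Windowed surrogate models learn a long evolution one time window at a time and then join the pieces. In the WeldNet model of Dahal, Cheng, Liu, Lai and Liao, no training loss involves more than one window of a trajectory. Each window could therefore be trained on its own data, with no trajectory ever observed from start to end. We determine what this costs. For Lipschitz dynamics on a manifold of dimension $d\ge2$, with $W$ windows and $N$ segments per window, the minimax prediction error is $\min\{1,\sqrt W\,N^{-1/d}\}$ up to a factor of order $\sqrt{\log W}$. Complete trajectories give $N^{-1/d}$. Adding up the errors of the windows gives $WN^{-1/d}$, and some WeldNets with zero training loss are this inaccurate. For the upper bound, we change the targets of the transcoders so that each passage between windows is a reversible Markov step. For the lower bound, which applies to every estimator, we hide a coherent drift inside a sequence of local exchanges.

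**Key words.** model reduction, time windows, minimax rates, reversible Markov chains, scientific machine learning

**MSC codes.** 62G05, 62C20, 68T07, 60J05

## 1. Introduction

Reduced models of evolutionary processes are difficult to build over long time horizons. A common remedy is to cut the time interval into windows and treat them one at a time [2, 3]. Dahal, Cheng, Liu, Lai and Liao [1] developed a neural version of this idea, called WeldNet. Each window has an autoencoder and a latent propagator, and a transcoder converts the last code of one window into the first code of the next. They prove that this architecture can represent Lipschitz dynamics on a low-dimensional manifold, and they point out that the windows can be trained in parallel.

Their training procedure allows more than parallelism. Every loss function in [1], including that of the transcoder, reads the data of a single window. Different windows can therefore be trained on different trajectories. This is useful when complete trajectories are unavailable, as in a cohort study that follows different individuals over different age ranges. A network that maps an initial state directly to a late state has no training pairs in that situation. We ask:

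> *How much accuracy is lost when the windows share no trajectory?*

The closest earlier work forecasts by following recorded segments, an idea that goes back to Lorenz's method of analogues [4]. Fonteneau, Murphy, Wehenkel and Ernst [5] join nearest one-step transitions of a Lipschitz system and bound the error by summing over the steps. The representation theory of [1] and the window-chaining bound of [6] also add the errors of the pieces. Such bounds grow linearly in the number of pieces even when the dynamics is an isometry. Statistical rates are known for estimating a vector field from many short trajectories [7], for learning a transition map from one long trajectory [8], and for multi-step prediction of linear systems [9]. These works do not give the optimal dependence of the nonparametric prediction error on the number of windows.

In this work, we show that this dependence is a square root. The table lists the root mean square error for $W$ windows, $N$ segments per window and intrinsic dimension $d\ge 2$, in the range where it is below order one.

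| Data | Method | Error |
|---|---|---|
| Windows share $N$ trajectories | best possible | $N^{-1/d}$ |
| Windows have separate data | best possible | $\sqrt W\,N^{-1/d}$, up to $\sqrt{\log W}$ |
| Windows have separate data | some WeldNets with zero loss | at least $(W-1)N^{-1/d}$ |

The main contributions of this paper are:

1. **Symmetric welding.** We give a rule for choosing transcoder targets under which the errors of the windows add in squares. It needs no assumption on the sampling distribution, the reach or the ambient dimension.
2. **A lower bound for all estimators.** No method improves on this rate by more than a factor of order $\sqrt{\log W}$. This holds for smooth systems with one well-conditioned chart and trivial latent dynamics.
3. **Insufficiency of the training losses.** A WeldNet can have zero loss and bounded Lipschitz constants and still accumulate error linearly.

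Several tools are borrowed. The operator inequality in Lemma A.1 is a variant of Ball's Markov type inequality [10] and Gao's quantum union bound [11], and its proof adapts the argument of [12]. The transport mechanism in the lower bound is a classical analogue of the periodic drive of Rudner, Lindner, Berg and Levin [13]. We conceal it by additive secret sharing, as is done for circuits in [14]. To turn it into a smooth system, we use the extension formula of [15] and the interpolation formula of [16].

**Organization.** Section 2 describes the data and the method. Section 3 states the results, and Section 4 lists what remains open. All proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences. A map is $L$-bi-Lipschitz if it multiplies all distances by factors in $[1/L,L]$.

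## 2. Symmetric Welding for Model Reduction

We use the framework of [1]. Initial states are drawn from a probability measure $\rho(0)$ on a compact set $\mathcal M(0)\subset\mathbb R^D$. They evolve by an unknown operator $\mathscr F$, so that $x(s+t)=\mathscr F(x(s),t)$. Let $\mathcal M(t)$ be the set of states at time $t$, and let $\rho(t)$ be the law of $x(t)$. Fix times $0=w_1<\dots<w_{W+1}=T$. The $i$th window is $[w_i,w_{i+1}]$.

### 2.1. Data Collection

For each $i\in[W]$, we draw $N\ge2$ initial states from $\rho(0)$ and record the resulting trajectories during window $i$ only:
$$x^i_n(t),\qquad t\in[w_i,w_{i+1}],\quad n\in[N].$$
All $NW$ initial states are independent. We call this **separate data**. The goal is to predict the trajectory of a new, independent state $x(0)\sim\rho(0)$.

The upper bounds need the segments only at the endpoints of the windows and at the time to be predicted. The lower bound lets the estimator see the segments in continuous time.

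### 2.2. Training

A **grouping** of a list $y_1,\dots,y_{N+1}\in\mathbb R^D$ is a partition of $[N+1]$ into sets $G$ with at least three elements each. Its **cost** is
$$\frac1{N+1}\sum_G|G|\,\operatorname{diam}(G)^2,\qquad \operatorname{diam}(G)=\max_{k,l\in G}\|y_k-y_l\|.$$
For each window we define a **partner map** $\sigma_i:\mathbb R^D\to[N]$. Given a state $y$ at time $w_i$, it proceeds in three stages.

**1) Pooling.** Insert $y$ at a uniformly random position in the list $x^i_1(w_i),\dots,x^i_N(w_i)$.

**2) Grouping.** Choose a grouping of least cost, breaking ties by a fixed order of the partitions.

**3) Drawing.** Choose uniformly a member of the group of $y$ other than $y$ itself. Let $\sigma_i(y)$ be the index of its segment.

The random numbers for each window are drawn once, independently of everything else, so $\sigma_i$ is a fixed function after training. Unlike the nearest neighbor rule, this procedure treats $y$ and its partner symmetrically. Exact minimization in stage 2 is not essential, and Remark A.3 gives a polynomial-time substitute.

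Now suppose the encoders $\mathscr E^i$, decoders and propagators have been trained in any manner. Let $z^i_n=\mathscr E^i(x^i_n(w_i))$, and let $\bar z^i_n$ be the code obtained by propagating $z^i_n$ to the end of its window. In [1], the $i$th transcoder is fitted to send $\bar z^i_n$ to $\mathscr E^{i+1}(x^i_n(w_{i+1}))$. **Symmetric welding** fits it instead to
$$\bar z^i_n\ \longmapsto\ z^{i+1}_{n'},\qquad n'=\sigma_{i+1}\big(x^i_n(w_{i+1})\big).\tag{2.1}$$
A ReLU network can fit these $N$ pairs exactly, provided that segments with different terminal states have different terminal codes.

### 2.3. Inference

Given $x(0)$, define
$$n_1=\sigma_1(x(0)),\qquad n_{i+1}=\sigma_{i+1}\big(x^i_{n_i}(w_{i+1})\big).$$
For $t\in(w_j,w_{j+1}]$, the **welded prediction** is
$$\hat x(t)=x^j_{n_j}(t).\tag{2.2}$$
In network form, we start from the code $z^1_{n_1}$, apply the propagators and transcoders in order, and decode. If (2.1) is fitted exactly, then the code entering window $j$ is $z^j_{n_j}$.

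## 3. Estimation Theory

### 3.1. Preliminaries

**Assumption 3.1 (Lipschitz evolution).** For all $0\le s\le t\le T$ and $x,x'\in\mathcal M(s)$,
$$\|\mathscr F(x,t-s)-\mathscr F(x',t-s)\|\le\Lambda\|x-x'\|.$$

**Assumption 3.2 (Intrinsic dimension).** For each $i\in[W]$, the set $\mathcal M(w_i)$ is the image of $[0,1]^d$ under a $K$-Lipschitz map.

The first assumption is the Lipschitz assumption of [1, Section 3.2]. The second follows from the segmented manifold assumption there, with $K$ the largest Lipschitz constant of the oracle decoders.

**Definition 3.3.** The **spacing** $\delta_i\ge0$ is defined by letting $\delta_i^2$ be the expected least cost of a grouping of $N+1$ independent points with law $\rho(w_i)$. The **minimax error** is
$$\mathcal R(N,W)=\inf_{\hat x}\ \sup_{(\mathscr F,\rho(0))}\ \sup_{0<t\le T}\big(\mathbb E\|\hat x(t)-x(t)\|^2\big)^{1/2}.$$
The infimum is over all estimators, possibly randomized, that use $x(0)$ and the separate data. The first supremum is over all systems in $\mathbb R^D$ that satisfy Assumptions 3.1 and 3.2 with given $d$, $\Lambda$ and $K$.

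### 3.2. Main Theorems

Our first result says that symmetric welding adds errors in squares.

**Theorem 3.4.** *Suppose Assumption 3.1 holds. For $t\in(w_j,w_{j+1}]$, the prediction (2.2) satisfies*
$$\mathbb E\|\hat x(t)-x(t)\|^2\le4\Lambda^2\sum_{i=1}^j\delta_i^2.\tag{3.1}$$
*If Assumption 3.2 also holds and $d\ge2$, then for every $\rho(0)$,*
$$\big(\mathbb E\|\hat x(t)-x(t)\|^2\big)^{1/2}\le C\Lambda K\sqrt j\;N^{-1/d}.\tag{3.2}$$
*For $d=1$, (3.2) holds if each $\rho(w_i)$ is the image of the uniform distribution on $[0,1]$ under a $K$-Lipschitz map.*

The error made at an individual weld need not have conditional mean zero, and the errors at different welds are dependent. The cancellation in (3.1) comes from reversibility. The proof is in Appendix B.1.

The result extends to trained networks, whose training errors do not accumulate.

**Corollary 3.5.** *Let $\eta_j$ be the largest error with which the propagator and decoder of window $j$ reproduce a training segment $x^j_n$ from its code $z^j_n$. Suppose the transcoders fit (2.1) exactly. Under the hypotheses of (3.2), the network of Section 2.3 has root mean square error at most*
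$$C\Lambda K\sqrt j\,N^{-1/d}+(\mathbb E\,\eta_j^2)^{1/2}$$
*at each grid time in window $j$.*

Next we show that the square root cannot be avoided.

**Theorem 3.6.** *Let $d\ge2$, $N\ge2$ and $W\ge1$. There is a finite family of systems in $\mathbb R^{4d+1}$ with the following properties.*

1. *The trajectories of each system are $t\mapsto X(v,t)$ for $v\in[0,1]^d$. Here $X$ is a smooth embedding of $[0,1]^d\times[0,T]$, and every $X(\cdot,t)$ is $C$-bi-Lipschitz.*
2. *The parameter $v$ has a density bounded by $C$. The laws $\rho(w_1),\dots,\rho(w_{W+1})$ are the same for all systems in the family.*
3. *For every estimator based on $x(0)$ and separate data, some system in the family has*
$$\big(\mathbb E\|\hat x(T)-x(T)\|^2\big)^{1/2}\ge c\,\min\Big\{1,\ \sqrt{\tfrac{W}{\log(2W)}}\;N^{-1/d}\Big\}.$$

By property 1, Assumptions 3.1 and 3.2 hold with $\Lambda,K\le C$. In the language of [1], $X$ is an oracle decoder on a single segment, and the oracle propagator only advances the clock. By property 2, the bound persists when the distribution of states at every weld is known exactly. The proof is in Appendix B.2.

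**Corollary 3.7.** *Let $d\ge2$ and $D\ge4d+1$, and let $\Lambda$ and $K$ exceed a constant depending only on $d$. Then*
$$c\min\Big\{1,\sqrt{\tfrac W{\log(2W)}}\,N^{-1/d}\Big\}\le\mathcal R(N,W)\le C\Lambda K\min\big\{1,\sqrt W\,N^{-1/d}\big\}.$$

This combines the two theorems with the fact that $\hat x(t)$ and $x(t)$ both lie in $\mathcal M(t)$, whose diameter is at most $\sqrt d\,\Lambda K$.

The case $W=1$ is the case of complete trajectories. Thus $N\asymp\epsilon^{-d}$ complete trajectories are necessary and sufficient for a small error $\epsilon$. With separate data, the required $N$ is larger by a factor of order between $(W/\log 2W)^{d/2}$ and $W^{d/2}$.

Finally, minimizing the losses of [1] does not by itself guarantee the optimal rate, even under a Lipschitz constraint.

**Proposition 3.8.** *For every $d\ge1$ there is a system in $\mathbb R^{d+2}$ with $\Lambda=K=1$ for which the following holds. From separate data one can build a ReLU WeldNet, with codes in $\mathbb R^{d+2}$, such that all training losses of [1] vanish, every composition of consecutive components is $3$-Lipschitz, and its prediction $\tilde x(T)$ satisfies*
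$$\mathbb E\|\tilde x(T)-x(T)\|\ge\frac{W-1}{2\,(e\,d!\,N)^{1/d}}.$$

The proof is in Appendix B.3.

## 4. Conclusion

A windowed model can be trained without any complete trajectory. In intrinsic dimension $d\ge2$, the price is a factor $\sqrt W$ in the error, up to a logarithm. A change of transcoder targets achieves this rate, whereas a minimizer of the usual losses may pay a factor $W$.

Three questions remain open. First, the bounds differ by a factor $\sqrt{\log W}$. Second, the lower bound uses two dimensions, so for one-parameter families such as those in the experiments of [1] we prove only the upper bound. Third, the hard systems have a density that vanishes on part of the cube, and their reach is not bounded below uniformly in $N$. A positive lower bound on the density, or higher smoothness, may allow slower growth in $W$.

## Appendix A. Helper Results

We begin with an inequality for products of different self-adjoint operators.

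**Lemma A.1.** *Let $Q_1,\dots,Q_j$ be self-adjoint operators on a real Hilbert space, with $-\frac12I\le Q_i\le I$. Then for every $f$,*
$$\langle f,f-Q_j\cdots Q_1f\rangle\le4\sum_{i=1}^j\langle f,(I-Q_i)f\rangle.$$

*Proof.* Let $\Delta$ be the left side and $\Sigma$ the sum on the right. Put $f_0=f$ and $f_i=Q_if_{i-1}$. Then
$$\Delta=\sum_i\langle f,(I-Q_i)f_{i-1}\rangle.$$
Since $I-Q_i\ge0$, the Cauchy–Schwarz inequality gives
$$\Delta^2\le\Sigma\cdot\sum_i\langle f_{i-1},(I-Q_i)f_{i-1}\rangle.$$
The bounds on $Q_i$ imply $I-Q_i\le2(I-Q_i^2)$. Hence the last sum is at most
$$2\sum_i\big(\|f_{i-1}\|^2-\|f_i\|^2\big)=2\big(\|f\|^2-\|f_j\|^2\big)=4\Delta-2\|f-f_j\|^2\le4\Delta.$$
Thus $\Delta^2\le4\Sigma\Delta$, and so $\Delta\le4\Sigma$. ∎

The lower bound on $Q_i$ is essential. On a long cycle, alternately exchanging the even and the odd pairs of neighbors moves every point at constant speed. This is why groups must have at least three members.

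**Lemma A.2.** *Under Assumption 3.2 with $d\ge2$, we have $\delta_i\le CKN^{-1/d}$. The same holds for $d=1$ if $\rho(w_i)$ is the image of the uniform distribution under a $K$-Lipschitz map.*

*Proof.* There is a surjection $[0,1]\to[0,1]^d$ that is Hölder continuous with exponent $1/d$ [17]. Composing it with the map in Assumption 3.2 gives a surjection $\gamma:[0,1]\to\mathcal M(w_i)$ with
$$\|\gamma(a)-\gamma(b)\|\le CK|a-b|^{1/d}.$$
Take any $N+1$ points of $\mathcal M(w_i)$ and choose a preimage of each. Sort the preimages and cut the sorted list into consecutive groups of size $3$, $4$ or $5$. The groups span intervals of total length at most $1$, so
$$\sum_G\operatorname{diam}(G)^d\le(CK)^d.\tag{A.1}$$
For $d\ge2$, Jensen's inequality bounds the cost by
$$\Big(\frac1{N+1}\sum_G|G|\operatorname{diam}(G)^d\Big)^{2/d}\le(CK)^2\Big(\frac5{N+1}\Big)^{2/d}.$$
For $d=1$, group $N+1$ uniform points of $[0,1]$ in the same way. Each group spans at most four consecutive gaps, whose total length has second moment at most $20/((N+2)(N+3))$. Hence $\delta_i^2\le20K^2/N^2$. ∎

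**Remark A.3.** For $d\ge2$, a grouping that satisfies (A.1) can be computed in polynomial time. The order used above gives a spanning path whose edge lengths have $d$th powers summing to at most $(CK)^d$. A minimum spanning tree satisfies the same bound. Traverse that tree depth first, listing vertices of even depth at their first visit and vertices of odd depth at their last [18]. Consecutive listed vertices are at most three steps of the traversal apart, and each edge is traversed twice. Cutting this list into groups of size $3$ to $5$ gives (A.1) with a larger constant. The proof of Theorem 3.4 applies to any measurable grouping rule, with $\delta_i^2$ its expected cost.

The next lemma turns a sequence of permutations into a smooth system. For each window, fix a smooth function $\theta_i:[w_i,w_{i+1}]\to[0,1]$ that equals $0$ near $w_i$ and $1$ near $w_{i+1}$.

**Lemma A.4.** *Let $S\subset[0,1]^d$ be a finite set whose points are at distance at least $\ell$ from each other and from the boundary. Let $\pi_0=\mathrm{id},\pi_1,\dots,\pi_W$ be $L$-bi-Lipschitz permutations of $S$. Then there is a smooth embedding $X:[0,1]^d\times[0,T]\to\mathbb R^{4d+1}$ with last coordinate $t$ and with the following properties.*

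1. *Each $X(\cdot,t)$ is bi-Lipschitz, with a constant depending only on $L$.*
2. *If $u\in S$, $\|\xi\|\le\ell/8$ and $t\in[w_i,w_{i+1}]$, then with $p=\pi_{i-1}(u)$, $p'=\pi_i(u)$ and $\theta=\theta_i(t)$,*
$$X(u+\xi,t)=\big(p+\xi+\theta(p'-p),\ 0,\ \theta(1-\theta)(p'-p),\ 0,\ t\big).\tag{A.2}$$

*Proof.* The map $u+\xi\mapsto\pi_i(u)+\xi$ is a $3L$-bi-Lipschitz bijection of the union of the balls of radius $\ell/4$ about $S$. By Kirszbraun's theorem, this map and its inverse extend to $3L$-Lipschitz maps of $\mathbb R^d$. Convolve both extensions with a smooth even probability density supported in the ball of radius $\ell/8$. The resulting maps $\varphi_i$ and $\psi_i$ are smooth and $3L$-Lipschitz. They are unchanged on the balls of radius $\ell/8$, because the convolution reproduces affine maps.

Following [15], set
$$\Phi_i(v)=\big(\varphi_i(v),\ v-\psi_i(\varphi_i(v))\big)\in\mathbb R^{2d}.$$
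This map is Lipschitz and has the Lipschitz left inverse $(a,b)\mapsto b+\psi_i(a)$. For $\|\xi\|\le\ell/8$ it satisfies $\Phi_i(u+\xi)=(\pi_i(u)+\xi,0)$.

Following [16], define $X$ on window $i$ by
$$X(v,t)=\big((1-\theta)\Phi_{i-1}(v)+\theta\Phi_i(v),\ \ \theta(1-\theta)(\Phi_i(v)-\Phi_{i-1}(v)),\ \ t\big).$$
This map is smooth across the welds, Lipschitz in $v$, and satisfies (A.2). Call its first two blocks $a$ and $b$. If $\theta\le\frac12$, then $\Phi_{i-1}(v)=a-b/(1-\theta)$. If $\theta\ge\frac12$, then $\Phi_i(v)=a+b/\theta$. In both cases $v$ is a Lipschitz function of $X(v,t)$, with a constant depending only on $L$. Since the last coordinate is $t$, the map $X$ is an injective immersion of a compact set, hence an embedding. ∎

## Appendix B. Proof of Main Results

### B.1. Proof of Theorem 3.4 and Corollary 3.5

Write $\rho=\rho(0)$ and $V_0=x(0)$. Let $V_i$ be the initial state of the trajectory from which the selected segment $x^i_{n_i}$ was cut. For $i\ge2$ this state is not observed. By construction,
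$$n_i=\sigma_i\big(\mathscr F(V_{i-1},w_i)\big).$$
So $V_i$ is a function of $V_{i-1}$ and of the sample and random numbers of window $i$, which are independent of $V_0,\dots,V_{i-1}$. Therefore $(V_i)$ is a Markov chain. Let $Q_i$ be its $i$th transition operator, $(Q_ig)(v)=\mathbb E[g(V_i)\mid V_{i-1}=v]$.

**Reversibility.** Suppose $V_{i-1}\sim\rho$. Let $U_1,\dots,U_{N+1}$ be the initial states behind the pooled list of window $i$. Let $a$ be the position of the inserted state and $b$ the position of its partner, so that $(V_{i-1},V_i)=(U_a,U_b)$.

The $U_k$ are independent with law $\rho$, and $a$ is uniform and independent of them. The grouping is a function of the list. Hence, for distinct $k,l$ in the same group $G$,
$$\mathbb P(a=k,\ b=l\mid U_1,\dots,U_{N+1})=\frac1{(N+1)(|G|-1)}.$$
This is symmetric in $k$ and $l$, so the pair $(V_{i-1},V_i)$ is exchangeable. By induction every $V_i$ has law $\rho$, and $Q_i$ is a self-adjoint contraction of $L^2(\rho;\mathbb R^D)$.

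**Spectral bound.** For $g\in L^2(\rho;\mathbb R^D)$, since $|G|\ge3$,
$$\langle g,Q_ig\rangle=\mathbb E\,\frac1{N+1}\sum_G\frac{\big\|\sum_{k\in G}g(U_k)\big\|^2-\sum_{k\in G}\|g(U_k)\|^2}{|G|-1}\ \ge\ -\frac12\langle g,g\rangle.$$
So Lemma A.1 applies to $Q_1,\dots,Q_j$.

**Error bound.** Let $f=\mathscr F(\cdot,t)$ on $\mathcal M(0)$. Then $x(t)=f(V_0)$ and $\hat x(t)=f(V_j)$. For $i\le j$, the states $\mathscr F(V_{i-1},w_i)$ and $\mathscr F(V_i,w_i)$ lie in the same group $G$, and $w_i\le t$. Assumption 3.1 gives
$$\|f(V_i)-f(V_{i-1})\|\le\Lambda\operatorname{diam}(G).$$
Given the list, each group $G$ is the one containing $a$ with probability $|G|/(N+1)$. Therefore
$$2\langle f,(I-Q_i)f\rangle=\mathbb E\|f(V_i)-f(V_{i-1})\|^2\le\Lambda^2\delta_i^2.$$
By the Markov property and self-adjointness,
$$\mathbb E\langle f(V_0),f(V_j)\rangle=\langle f,Q_1\cdots Q_jf\rangle=\langle f,Q_j\cdots Q_1f\rangle.$$
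Lemma A.1 now yields
$$\mathbb E\|f(V_j)-f(V_0)\|^2=2\langle f,f-Q_j\cdots Q_1f\rangle\le4\Lambda^2\sum_{i=1}^j\delta_i^2.$$
This is (3.1), and (3.2) follows from Lemma A.2.

For Corollary 3.5, the code entering window $j$ is $z^j_{n_j}$. The output of the network is therefore within $\eta_j$ of $\hat x(t)$, and the triangle inequality in $L^2$ completes the proof. ∎

### B.2. Proof of Theorem 3.6

We arrange exchanges of neighboring sites so that $A^2$ rounds move a typical site by order $A$, while distances change only by bounded factors. We then spread each exchange over about $\log W$ windows, so that the data do not reveal whether it took place.

For an integer $A\ge2$, let
$$s(A)=\lceil\log_2(8A^{d+2})\rceil.$$
Assume first that $4A^2s(A)\le W$ for some $A\ge2$. Take the largest such $A$, and put $s=s(A)$. Maximality gives
$$A\ge c\sqrt{W/\log(2W)}.\tag{B.1}$$
The remaining values of $W$ are treated in Step 6.

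**Step 1: A shear made of exchanges.** A *tile* is the set of sites
$$(k,m,z)\in\mathbb Z_{2A}\times[A]\times[A]^{d-2}.$$
It has $2A^d$ sites. We give it the $\ell^1$ distance $\operatorname{dist}$, taken cyclically in $k$, and we call $m$ the *row*.

For $m\in[A-1]$, define two involutions by the following exchanges, for all $k$ and $z$:
$$\alpha_m:\ (k,m,z)\leftrightarrow(k,m+1,z),\qquad\beta_m:\ (k,m+1,z)\leftrightarrow(k+1,m,z).$$
Applying $\alpha_m$ and then $\beta_m$ rotates row $m$ by $+1$ and row $m+1$ by $-1$. We call this *pump $m$*.

A *round* consists of four *layers*: the pairs of $\alpha_m$ for odd $m$, then of $\beta_m$ for odd $m$, then of $\alpha_m$ for even $m$, then of $\beta_m$ for even $m$. The pairs within a layer are disjoint. A pair in a given layer of a given round is called a *gate*. We use $A^2$ rounds, so a tile has at most $4A^{d+2}$ gates.

For $0\le r\le A^2$ and $0\le m\le A$, put
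$$M_r(m)=\big\lfloor r\,m(A-m)/A^2\big\rfloor.$$
The difference $M_r(m)-M_{r-1}(m)$ is $0$ or $1$. Call pump $m$ *active* in round $r$ when it is $1$. Since $M_r(0)=M_r(A)=0$, running the active pumps for $r$ rounds produces the shear
$$(k,m,z)\mapsto(k+a_r(m),m,z),\qquad a_r(m)=M_r(m)-M_r(m-1).$$
Before rounding, the second difference of $M_r$ in $m$ is $-2r/A^2\in[-2,0]$. Rounding changes it by less than $2$. Hence $|a_r(m+1)-a_r(m)|\le4$, and the shear is $5$-bi-Lipschitz.

At the end, row $m$ has been rotated by
$$a(m):=a_{A^2}(m)=A+1-2m,\qquad\text{with}\qquad\frac1A\sum_{m=1}^Aa(m)^2=\frac{A^2-1}3.\tag{B.2}$$

**Step 2: Concealing the exchanges.** Give the tile a fair random bit $b$. The *value* of a gate is $1$ if $b=1$ and its pump is active in its round, and $0$ otherwise. Give each gate $s$ *coins*, uniformly distributed on $\{0,1\}^s$ subject to their sum modulo $2$ being the value of the gate. Given $b$, different gates have independent coins. Any $s-1$ coins of a gate are independent fair bits, whatever its value.

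Allot $s$ consecutive windows to each layer. In the $h$th of them, exchange the two sites of a gate exactly when its $h$th coin is $1$. This uses $4A^2s\le W$ windows, and nothing moves afterwards. Let $\pi_i$ be the composition of the exchanges in the first $i$ windows.

After $r$ complete rounds, this permutation is the identity if $b=0$ and the shear of Step 1 if $b=1$. During a round, a site moves a distance of at most $1+2+1+2=6$ from where it began that round. Distinct sites are at distance at least $1$. Consequently, for all $i$ and all sites $u\ne u'$,
$$\operatorname{dist}(\pi_iu,\pi_iu')\le5\operatorname{dist}(u,u')+12\le17\operatorname{dist}(u,u'),$$
$$\operatorname{dist}(u,u')\le5\big(\operatorname{dist}(\pi_iu,\pi_iu')+12\big)\le65\operatorname{dist}(\pi_iu,\pi_iu').$$

**Step 3: Placing tiles in the cube.** Embed a tile in $[-2A,2A]^d$ by
$$\iota(k,m,z)=\big((A+m)\cos(\pi k/A),\ (A+m)\sin(\pi k/A),\ z\big).$$
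If $\kappa\in[0,A]$ is the cyclic distance between $k$ and $k'$, then
$$\|\iota(k,m,z)-\iota(k',m',z')\|^2=(m-m')^2+\|z-z'\|^2+4(A+m)(A+m')\sin^2\frac{\pi\kappa}{2A}.$$
The last term lies between $4\kappa^2$ and $4\pi^2\kappa^2$. So $\iota$ is $C$-bi-Lipschitz, and distinct sites are at Euclidean distance at least $1$.

Let $J=\lceil(2N)^{1/d}/A\rceil$ and $\ell=1/(8AJ)$. Divide $[0,1]^d$ into $J^d$ equal cubes. In each cube, center a copy of the embedded tile scaled by $\ell$. It lies in the concentric cube of half the side length. Let $S$ be the set of all sites. Then
$$|S|=2(AJ)^d\ge4N,\qquad A\ell=\frac1{8J}\ge\frac1{16}\min\{1,A(2N)^{-1/d}\}.\tag{B.3}$$

Run Step 2 independently in every tile. Sites stay in their tiles. The distance between points of two different tiles is within a factor $C$ of the distance between their centers. Thus, for every outcome of the bits and coins, all $\pi_i$ are $C$-bi-Lipschitz permutations of $S$.

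**Step 4: The systems.** For each outcome, let $X$ be given by Lemma A.4, and define
$$\mathscr F(X(v,t),t')=X(v,t+t').$$
Let $v=u+\xi$, with $u$ uniform on $S$ and $\xi$ independent and uniform on the ball of radius $\ell/8$. Since $|S|\ell^d=2\cdot8^{-d}$, the density of $v$ is at most $C$. By (A.2), the law of the state at each $w_i$ does not depend on the permutations. This proves properties 1 and 2.

**Step 5: What the data reveal.** By (A.2), a segment recorded in window $i$ is determined by three things:

- its starting site $p=\pi_{i-1}(u)$;
- its offset $\xi$;
- the coin used in window $i$ by the gate containing $p$, if there is such a gate.

Given all bits and coins, the $NW$ pairs $(p,\xi)$ are independent and uniform, because each $\pi_{i-1}$ is a bijection of $S$. These pairs are therefore independent of the bits and coins.

Call a coin *seen* if some segment of its window starts at one of the two sites of its gate. By (B.3), this has probability at most $2N/|S|\le\frac12$. The $s$ coins of a gate belong to different windows, so all of them are seen with probability at most $2^{-s}$. By the union bound and the choice of $s$, the event
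$$\mathcal E=\{\text{every gate in the tile of }x(0)\text{ has an unseen coin}\}$$
has conditional probability at least $1-4A^{d+2}2^{-s}\ge\frac12$ given $x(0)$.

Condition on $x(0)$ and on all pairs $(p,\xi)$, and suppose $\mathcal E$ occurs. The seen coins in the tile of $x(0)$ are then independent fair bits for either value of its bit $b$. The coins of the other tiles are independent of these and of $b$. So $b$ remains a fair bit given all the data.

Suppose $x(0)$ lies in row $m$. The two values of $b$ give two values of $x(T)$. Since $|a(m)|<A$, Step 3 shows that these are at distance at least $2\ell|a(m)|$. Every prediction therefore has conditional mean square error at least $\ell^2a(m)^2$.

The row of $x(0)$ is uniform on $[A]$. By (B.2), the mean square error averaged over the bits and coins is at least
$$\frac12\,\ell^2\,\frac{A^2-1}3\ge\frac{(A\ell)^2}8.$$
Some outcome of the bits and coins has at least this error. Together with (B.1) and (B.3), this proves property 3.

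**Step 6: Few windows.** If $16\,s(2)>W$, then $W\le C$, and it suffices to prove the lower bound $cN^{-1/d}$. Use the sites of Step 3 with $A=2$, so that $\ell\ge cN^{-1/d}$. In window 1, exchange each pair of $\alpha_1$ according to its own independent fair coin. Let nothing move afterwards. These pairs cover all sites, and Step 4 applies as before.

With probability at least $\frac12$, the coin of the pair containing $x(0)$ is unseen. In that case $x(T)$ takes two equally likely values at distance at least $\ell$. The mean square error is therefore at least $\ell^2/8$. ∎

### B.3. Proof of Proposition 3.8

Let the trajectories be $x(t)=(v,0,t)\in\mathbb R^{d+2}$, with $v$ uniform on $[0,1]^d$. Let $P_i$ be the set of parameters $v$ sampled in window $i$. Define $H_0=0$ and
$$H_i(v)=\min_{p\in P_i}\big(H_{i-1}(p)+\|v-p\|_\infty\big).$$
Each $H_i$ is $1$-Lipschitz for $\|\cdot\|_\infty$. It is built from affine maps by finitely many minima and maxima, so it is a ReLU network. Since $H_{i-1}$ is $1$-Lipschitz, we have $H_i=H_{i-1}$ on $P_i$.

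Let all encoders and decoders be the identity, and let the propagators advance the last coordinate by one time step. Let the $i$th transcoder be
$$(v,y,t)\mapsto\big(v,\ y+H_i(v)-H_{i-1}(v),\ t\big).$$
The reconstruction loss and both propagator losses of [1] vanish. The $i$th transcoder is the identity on the data of window $i$, so its loss vanishes as well. Any composition of consecutive components shifts the clock and adds some $H_j(v)-H_i(v)$ to $y$, so it is $3$-Lipschitz. The error at time $T$ equals $H_{W-1}(v)$.

For $\lambda>0$, let $m_i=\sup_v\mathbb E\,e^{-\lambda H_i(v)}$. The set $P_i$ is independent of $H_{i-1}$. Bounding a maximum by a sum gives
$$m_i\le N\,m_{i-1}\int_{\mathbb R^d}e^{-\lambda\|u\|_\infty}\,du=\frac{2^d\,d!\,N}{\lambda^d}\,m_{i-1}.$$
With $\lambda=2(e\,d!\,N)^{1/d}$, we obtain $m_i\le e^{-i}$. Jensen's inequality then gives $\mathbb E\,H_{W-1}(v)\ge(W-1)/\lambda$ for every $v$. ∎
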